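\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Alg}{\texttt{Alg}^*}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Exc}{\mathrm{Excess}}

\title{Understanding When a Pre-training Loss Explores\\ in Unit-Norm Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transformer pre-trained to predict optimal actions can predict as well as possible and still fail to explore. \citet{wang2024} show this for the squared loss, and we ask how much can be gained by changing the loss. We work in their linear bandit model (actions in the unit ball of $\R^d$, a unit-norm parameter, Gaussian noise), with continuous losses valued in $[0,1]$. Let $\eta$ be the per-round excess loss of the model on its own histories. We characterize the losses for which vanishing $\eta$ implies sublinear Bayesian regret under every prior. No convex loss has this property, and for $d\ge3$ no rotation-invariant loss has it. Even when a rotation-invariant loss is tuned to $\eta$, the best long-run regret per round that it can guarantee over all priors is, within absolute constants, (i) $\eta^{2/(d-1)}$ for $d\ge4$; (ii) $\eta\log(e/\eta)$ for $d=3$; (iii) $\eta$ for $d=2$. For $d\ge3$ a truncated Newtonian potential attains this rate. The loss of exponent is caused by the symmetry: we construct a loss, neither convex nor rotation-invariant, that guarantees Bayesian regret $O(d^4(\eta T+\sqrt T\log T))$ under every prior, with no assumption on how the model explores.
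\end{abstract}

\section{Introduction}

Supervised pre-training turns the design of a sequential decision rule into a prediction task. One simulates many environments, labels each history with the optimal action, and fits a transformer to the labels \citep{lee2023,lin2023}. With finitely many actions and the cross-entropy loss, the ideal predictor is posterior sampling, which explores. \citet{wang2024} extend the approach to continuous actions, where the model outputs a point and is trained under the squared or the absolute loss. They find that the ideal predictor $\Alg$ under the squared loss can have linear regret (their Proposition 4.3). They then prove a regret bound of order $\Delta_{\mathrm{Exploit}}T+\log k/\Delta_{\mathrm{Explore}}$ (their Proposition 4.4). It assumes that the prior has $k$ atoms and that every action of the trained model separates these atoms by a KL divergence of at least $\Delta_{\mathrm{Explore}}$.

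The training objective does not enforce that separation. Training on self-generated histories, as they propose, aims at a small \emph{excess loss} on those histories. A natural strengthening of their bound would therefore assume a small excess loss and nothing else, and would let the designer choose the loss. In this paper we determine how far such a strengthening can go in the linear bandit model of their experiments, taken in any dimension $d\ge2$. The actions lie in the unit ball, the parameter has unit norm, and the losses are continuous with values in $[0,1]$. Our results have three parts.

- Which losses explore (Section \ref{sec:char}): Sublinear excess loss implies sublinear regret under every prior if and only if the loss is a strict Lyapunov function for a memoryless search that sees only the regret of its current action. A quantitative form of this condition gives finite-time regret bounds.

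- Limits of convex and of rotation-invariant losses (Section \ref{sec:lower}): Every convex loss fails the condition, and for $d\ge3$ so does every rotation-invariant loss. Our main result gives the best worst-case conversion from a per-round excess loss $\eta$ to long-run per-round regret within the rotation-invariant class. For $d\ge4$ it is $\eta^{2/(d-1)}$, with upper and lower constants that do not depend on $d$. The dimension $d=2$ used in the experiments of \citet{wang2024} is the only one in which a rotation-invariant loss can meet the condition.

- A loss that explores in every dimension (Section \ref{sec:upper}): We construct a loss, within a constant factor of the instantaneous regret, for which the conversion is $O(d^4\eta)$. Its Bayes-optimal predictor is deterministic and has Bayesian regret $O(d^4\sqrt T\log T)$ under every prior.

Earlier work, including the ideas that we borrow, is discussed in Appendix \ref{app:related}. The proofs are in Appendix \ref{app:proofs}.

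\section{Problem Setup}

\subsection{Environment and regret}

Let $B$ and $S$ be the closed unit ball and the unit sphere of $\R^d$, $d\ge2$, and let $|\cdot|$ be the Euclidean norm. An environment $w\in S$ is drawn from a prior $\mathcal P$. At time $t$ the agent plays $a_t\in B$ and observes
$$o_t=w^\top a_t+\sigma\zeta_t,$$
where the $\zeta_t$ are independent standard normal variables and $\sigma\in(0,1]$ is fixed. A \emph{decision function} $f$, such as a trained transformer, maps the history $H_t=(a_1,o_1,\dots,a_{t-1},o_{t-1})$ to $a_t$, possibly at random. The optimal action is $w$, and we write
$$\Delta(a,w)=1-w^\top a\in[0,2],\qquad \Reg_T(f)=\E\sum_{t=1}^T\Delta(a_t,w).$$
The expectation includes the draw of $w$. We often use
\begin{equation}\label{eq:basic}
2\Delta(a,w)=|a-w|^2+1-|a|^2,\qquad 1-|a|\le\Delta(a,w).
\end{equation}
The benchmark of \citet[Appendix E.2]{wang2024} is the case of $d=2$ and the uniform prior. Throughout, $C$ and the constants in $O(\cdot)$ are absolute.

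\subsection{Pre-training loss and excess loss}

A \emph{loss} is a continuous function $l:B\times S\to[0,1]$, where $l(a,w)$ is the cost of predicting $a$ when the optimal action is $w$. We call it \emph{convex} if it is convex in $a$, and \emph{proper} if it vanishes exactly when $a=w$. We call it \emph{rotation-invariant} if $l(Qa,Qw)=l(a,w)$ for all orthogonal $Q$. In that case
\begin{equation}\label{eq:F}
l(su,w)=F(s,\angle(u,w))\qquad(s\in[0,1],\ u\in S)
\end{equation}
for a continuous $F$ on $[0,1]\times[0,\pi]$. Every loss that depends only on $|a-w|$, or only on the regret, is rotation-invariant.

A \emph{Bayes action} for a distribution $\mu$ on $S$ is a minimizer of $a\mapsto\int l(a,w)\,\mu(dw)$ over $B$. The Bayes-optimal decision function $\Alg$ plays a Bayes action for the current posterior, with ties broken measurably. The excess loss of $f$ is
$$\Exc_T(f)=\E\sum_{t=1}^T\big[l(a_t,w)-l(\Alg(H_t),w)\big]\ge0,$$
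where \emph{$f$ generates the histories}. In the notation of \citet{wang2024} this is $L(f)-L_f(\Alg)$. It is the most that retraining on the trajectories of $f$ could gain.

We say that a loss \emph{explores} if, under every prior, every decision function with $\Exc_T(f)=o(T)$ has $\Reg_T(f)=o(T)$.

\section{Pre-training Loss and Exploration}\label{sec:char}

An action $a$ cannot distinguish the environments in a slice
$$S(a,x)=\{w\in S:\Delta(a,w)=x\}.$$
A \emph{trap of depth $x>0$} is a pair $(a,\mu)$ such that $\mu$ is supported on $S(a,x)$ and $a$ is a Bayes action for $\mu$. Under the prior $\mu$, repeating $a$ leaves the posterior unchanged, so it has zero excess loss and regret $xT$. Traps are the only obstruction.

\begin{proposition}\label{prop:char}
The following are equivalent for a loss $l$.
\begin{itemize}
\item[(i)] $l$ explores.
\item[(ii)] $l$ has no trap.
\item[(iii)] For every $a\in B$ and $x>0$ there is a distribution $\nu$ on $B$ such that $\E_{b\sim\nu}\,l(b,w)<l(a,w)$ for all $w\in S(a,x)$.
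\end{itemize}
\end{proposition}

Condition (iii) describes a search without memory. The searcher stands at $a$, is told only its regret $x$, and jumps to a random point $b$. The loss must fall in expectation, whichever $w$ in the slice is the truth.

To obtain rates we quantify the fall. For $\lambda,\tau\in(0,1]$ and $\varepsilon\ge0$, we say that $l$ has \emph{margin} $(\lambda,\varepsilon,\tau)$ if for every $a\in B$ and $x\in(\varepsilon,2]$ there is a distribution $\nu$ on $B$ with
\begin{equation}\label{eq:margin}
\E_{b\sim\nu}\,l(b,w)\le l(a,w)-\lambda x\quad\text{for all }w\in S\text{ with }x\le\Delta(a,w)\le(1+\tau)x.
\end{equation}

\begin{proposition}\label{prop:margin}
If $l$ has margin $(\lambda,\varepsilon,\tau)$, then for every prior, every decision function $f$ and every $T$,
$$\Reg_T(f)\le\frac2\lambda\,\Exc_T(f)+\varepsilon T+\frac C\tau\sqrt T\Big(d\log(2T)+\log\frac1\lambda\Big).$$
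\end{proposition}

The reason is as follows. Once the regret of an action is known to relative accuracy $\tau$, the margin makes playing it costly in loss. Until then, playing it is informative. The jump $\nu$ appears only in the analysis, and the model never has to perform it.

\section{Limits of the Learned Decision Function}\label{sec:lower}

Both losses that \citet{wang2024} use for continuous actions are convex. Their linear-regret phenomenon extends to all convex losses by an intermediate-value argument in the spirit of \citet{harrison2012}.

\begin{proposition}\label{prop:convex}
Every convex loss has a trap of depth at least $1$ whose prior has at most two atoms.
\end{proposition}

One might hope to repair this with a sharply non-convex loss, such as $|a-w|^p$ with small $p$. Such a loss commits to one of two candidate actions instead of compromising between them. The next proposition shows that for $d\ge3$ no rotation-invariant choice is sharp enough. For $c\in S$ and $\theta\in(0,\pi)$, the \emph{ring} $U_{c,\theta}$ is the uniform distribution on $\{w\in S:\angle(c,w)=\theta\}$.

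\begin{proposition}\label{prop:exact}
Let $d\ge3$ and let $l$ be rotation-invariant.
\begin{itemize}
\item[(a)] $l$ does not explore. If $l$ is proper, there is a ring prior under which $\Alg$ has regret $\Omega(T)$ in every environment of the support, however ties are broken.
\item[(b)] Suppose that $l$ is proper, that $F(s,\cdot)$ is strictly increasing for $s>0$, and that $\partial_\theta F$ and $\partial_\theta^2F$ exist and are continuous on $(0,1]\times(0,\pi)$. Then $\Reg_T(\Alg)=\Omega(T)$ under the uniform prior on $S$, however ties are broken.
\end{itemize}
The constants in $\Omega(\cdot)$ may depend on $l$ and $d$, and in (b) also on $\sigma$ and the tie-breaking rule.
\end{proposition}

Proposition \ref{prop:exact} still allows a designer to make the traps shallow by sharpening the loss. But a sharper loss is flatter far from the optimal action, so a poor action can then have a very small excess loss. Our main result settles this trade-off. For $\eta\in(0,1]$ define
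$$\psi_d(\eta)=\begin{cases}\eta,&d=2,\\ \eta\log(e/\eta),&d=3,\\ \eta^{2/(d-1)},&d\ge4.\end{cases}$$

\begin{proposition}[Main result]\label{prop:main}
Let $d\ge2$ and $\eta\in(0,1]$.
\begin{itemize}
\item[(a)] For every rotation-invariant loss there is a prior such that, for every $T$, some deterministic decision function $f$ satisfies
$$\Exc_T(f)\le\eta T\quad\text{and}\quad\Reg_T(f)\ge\frac{\psi_d(\eta)}{120}\,T-1.$$
\item[(b)] There is a rotation-invariant loss, depending only on $d$ and $\eta$, such that for every prior, every $T$ and every $f$ with $\Exc_T(f)\le\eta T$,
$$\Reg_T(f)\le C\psi_d(\eta)\,T+Cd^2\sqrt T\log(2T/\eta).$$
For $d=2$ the single loss $(\Delta/2)^{1/4}$ works for all $\eta$, so it explores.
\end{itemize}
\end{proposition}

For $d\ge4$, halving the rate $\psi_d$ requires dividing the excess loss by $2^{(d-1)/2}$. In particular, a small constant regret per round can be certified only by an excess loss that is exponentially small in $d$. Part (a) needs neither smoothness nor monotonicity of the loss. Its prior can also be given a smooth positive density, at the price of a factor $2$ in each of the two bounds (Appendix \ref{app:lower}).

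For $d\ge3$ the loss in part (b) is a truncated function of the regret. Put $q=(d-3)/2$ and $\Phi(x)=\int_1^x y^{-q-1}\,dy$, and define
\begin{equation}\label{eq:newton}
l_\varepsilon(a,w)=\frac{\Phi(\max\{\Delta(a,w),\varepsilon\})-\Phi(\varepsilon)}{\Phi(2)-\Phi(\varepsilon)}.
\end{equation}
On the sphere, and above the truncation level, this is an affine image of $-|a-w|^{3-d}$, or of $\log|a-w|$ when $d=3$. These are the Newtonian kernels of $\R^{d-1}$.

The search picture gives an informal explanation of the exponent. Under a rotation-invariant loss the jump may be averaged over the rotations that fix $a$. The searcher then has no sense of direction and performs an isotropic random walk on a sphere of dimension $d-1$. Such a walk finds a target of radius $\rho$ with probability about $\rho^{d-3}$ per excursion. A loss of range $1$ that resolves the radius $\rho$ can therefore fall by only about $\rho^{d-3}$ per step far from the target. The regret per round is then about $\rho^2+\eta/\rho^{d-3}$, and the best $\rho$ is $\eta^{1/(d-1)}$.

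\section{A Loss That Explores in Every Dimension}\label{sec:upper}

Without symmetry, the searcher can record a direction in the fine digits of its position. This removes the obstruction.

\begin{proposition}\label{prop:construct}
For every $d\ge2$ there is a loss $l$, depending only on $d$, with $\Delta/8\le l\le\Delta$, such that for every prior, every decision function $f$ and every $T$,
$$\Reg_T(f)\le Cd^4\Big(\Exc_T(f)+\sqrt T\log(2T)\Big).$$
In particular, $\Reg_T(\Alg)\le Cd^4\sqrt T\log(2T)$.
\end{proposition}

The loss has the form
\begin{equation}\label{eq:construct}
4\,l(a,w)=\Delta\big(e^{-\gamma\sqrt{x}\,A(|a|,x)}a,\ w\big)+2(1-|a|),\qquad x=\Delta(a,w),
\end{equation}
where $\gamma$ is small and the skew-symmetric matrix $A(|a|,x)$ is read from the digits of $|a|$. The action thus announces that it was rotated in a certain plane as a probe, and the loss undoes that rotation before charging the regret. The angle undone depends on the regret after the probe. A helpful probe is not fully undone, and a harmful one is more than undone. Either way the net motion is toward $w$, so the loss rewards informative actions. The same mechanism drives extremum-seeking control \citep{durr2013}.

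Since $l\ge\Delta/8$, this loss has the surrogate property of \citet[Proposition B.2]{wang2024}. Proposition \ref{prop:construct} is an analogue of their Proposition 4.4 for this model. The excess loss takes the place of $\Delta_{\mathrm{Exploit}}T$, and neither a finite prior nor a KL condition is needed. The linear dependence on the excess loss cannot be improved by any loss: playing $0$ for $\lfloor\eta T\rfloor$ rounds and then following $\Alg$ has excess loss at most $\eta T$ and regret at least $\eta T-1$.

\section{Conclusion}

For unit-norm linear bandits, we have determined what a per-round excess loss $\eta$ can guarantee about long-run regret in the worst case over priors. A convex loss guarantees nothing better than playing $0$. The best rotation-invariant loss guarantees the order $\psi_d(\eta)$. The best unrestricted loss guarantees between $\eta$ and $O(d^4\eta)$.

These statements concern population losses. They do not say which near-minimizer gradient descent finds, and we do not claim that the oscillating loss \eqref{eq:construct} is easy to train. The lower bounds apply to losses on the played action, so they do not cover models that are scored on a predicted distribution or on auxiliary outputs. The upper bounds use the fact that $|w|$ is known. We have not tried to optimize the factor $d^4$.

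\appendix

\section{Related Works}\label{app:related}

\paragraph{Pre-training for decision making.}
The closest works are \citet{wang2024,wang2025}. They identify $\Alg$ for three standard losses and attribute exploration to prediction error. For models that output a distribution, \citet{lee2023} recover posterior sampling and \citet{lin2023} bound the imitation error. \citet{qin2022} bound regret by the distance between the action distribution and the posterior of the optimal action. \citet{poddar2026} bound it by the regret of posterior sampling plus an on-policy error term. These guarantees rely on the randomness of posterior sampling, which a point predictor lacks. We know of no earlier result that optimizes over the loss of a point predictor in linear bandits. Regret of order $\sqrt T$ for hand-designed algorithms on the ball is classical \citep{rusmevichientong2010}. The contribution of Proposition \ref{prop:construct} is that it follows from approximately minimizing one fixed loss.

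\paragraph{Incomplete learning.}
Beliefs that sustain an uninformative action have long been studied \citep{easley1988,harrison2012}, and \citet{kaji2026} is a recent treatment for smooth policies. \citet{slivkins2025} characterize the structured bandits on which the greedy algorithm fails. Our traps are a version of these confounding beliefs, and the equivalence of (i) and (ii) in Proposition \ref{prop:char} follows that line of thought. The equivalence of (ii) and (iii) is the usual duality between never being a best response and being strictly dominated \citep{pearce1984}. We use these ideas to treat whole classes of losses and to obtain rates for approximate minimizers.

\paragraph{Calibration and analytic tools.}
Converting a surrogate excess risk into a target risk is the subject of calibration theory \citep{bartlett2006}. \citet{osokin2017} show that the conversion can involve exponentially large constants in structured prediction. There the data are exogenous, while here the difficulty is that predictions determine future data. Our lower bounds touch the loss from below with a barrier, as is standard for viscosity solutions \citep{crandall1992}. Proposition \ref{prop:margin} uses the confidence ellipsoids of \citet{abbasi2011}.

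\section{Proofs}\label{app:proofs}

We repeatedly use one consequence of the continuity of $l$: if $\mu_n\to\mu$ weakly, then every limit point of Bayes actions for $\mu_n$ is a Bayes action for $\mu$.

\subsection{Proof of Proposition \ref{prop:char}}

\begin{proof}
(i)$\Rightarrow$(ii) was noted before the proposition.

(ii)$\Rightarrow$(iii). We may assume that $S(a,x)$ is nonempty. The continuous payoff $l(a,w)-l(b,w)$ on the compact set $B\times S(a,x)$ defines a zero-sum game, which has a value and optimal mixed strategies by the minimax theorem. By (ii), $\max_b\E_{w\sim\mu}[l(a,w)-l(b,w)]>0$ for every $\mu$ on $S(a,x)$, including an optimal one. So the value is positive, and an optimal mixed strategy $\nu$ for $b$ satisfies (iii).

(iii)$\Rightarrow$(i). Fix $\varepsilon\in(0,2)$. For $(a,x)\in B\times[\varepsilon,2]$ take $\nu$ from (iii). By continuity and compactness there are $r,\kappa\in(0,1]$ such that
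$$\E_{b\sim\nu}\,l(b,w)\le l(a',w)-\kappa\quad\text{whenever }|a'-a|\le r\text{ and }|\Delta(a,w)-x|\le4r.$$
If the slice is empty, this holds vacuously for small $r$. Cover $B\times[\varepsilon,2]$ by finitely many of the sets $\{(a',x'):|a'-a|<r,\ |x'-x|<r\}$. Let $\tau$ be the least of their values of $r$, and let $2\lambda$ be the least of their values of $\kappa$. If $(a',x')$ lies in one of these sets and $x'\le\Delta(a',w)\le(1+\tau)x'$, then $|\Delta(a,w)-x|\le2r+2\tau\le4r$. Hence $l$ has margin $(\lambda,\varepsilon,\tau)$. Proposition \ref{prop:margin}, proved next, gives $\limsup_T\Reg_T(f)/T\le\varepsilon$ whenever $\Exc_T(f)=o(T)$. Since $\varepsilon$ was arbitrary, $l$ explores.
\end{proof}

\subsection{Proof of Proposition \ref{prop:margin}}

\begin{proof}
Let $V_t=I+\sum_{s<t}a_sa_s^\top$ and $\hat w_t=V_t^{-1}\sum_{s<t}o_sa_s$. Put
$$\delta=\frac\lambda{2T},\qquad\beta=1+\sqrt{2\log(1/\delta)+d\log(1+T)},\qquad E_t=\{\|w-\hat w_t\|_{V_t}\le\beta\}.$$
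Theorem 2 and Lemma 11 of \citet{abbasi2011} give, for $1$-sub-Gaussian noise and $|w|,|a_t|\le1$,
$$\mathbb P(E_t^c)\le\delta\quad(t\le T),\qquad\sum_{t\le T}\|a_t\|_{V_t^{-1}}^2\le2d\log(1+T).$$
Write $z_t=\beta\|a_t\|_{V_t^{-1}}$, $x_t=1-\hat w_t^\top a_t-z_t$ and $\Delta_t=\Delta(a_t,w)$. On $E_t$ we have $x_t\le\Delta_t\le x_t+2z_t$. The event $R_t=\{\varepsilon<x_t\le2,\ 2z_t\le\tau x_t\}$ is determined by $(H_t,a_t)$.

Given $H_t$, the action $a_t$ is independent of $w$. So the variables
$$e_t=\E[l(a_t,w)\mid H_t,a_t]-\min_{b\in B}\E[l(b,w)\mid H_t]$$
are nonnegative, and $\sum_t\E e_t=\Exc_T(f)$. On $R_t$, bound the minimum by the average over the distribution $\nu$ that \eqref{eq:margin} provides for $(a_t,x_t)$. This gives
$$e_t\ge\lambda x_t\,\mathbb P(E_t\mid H_t,a_t)-\mathbb P(E_t^c\mid H_t,a_t).$$
Since $\Delta_t\le2x_t$ on $R_t\cap E_t$, we get $\E[\Delta_t;R_t\cap E_t]\le(2/\lambda)(\E e_t+\delta)$.

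On $E_t\setminus R_t$ we have $x_t\le\max\{\varepsilon,2z_t/\tau\}$, so $\Delta_t\le\varepsilon+4z_t/\tau$. On $E_t^c$ we use $\Delta_t\le2$. Summing over $t$ and applying the Cauchy--Schwarz inequality,
$$\Reg_T(f)\le\frac2\lambda\Exc_T(f)+\varepsilon T+\frac{4\beta}\tau\sqrt{2dT\log(1+T)}+\frac{4\delta T}\lambda.$$
Substituting $\beta$ and $\delta$ proves the claim.
\end{proof}

\subsection{Proof of Proposition \ref{prop:convex}}

\begin{proof}
Fix $c\in S$, and let $\mu_p$ put mass $p$ on $c$ and mass $1-p$ on $-c$. Let $P_+$ (respectively $P_-$) be the set of $p\in[0,1]$ for which some Bayes action has $c^\top a\ge0$ (respectively $c^\top a\le0$). These sets are closed and cover $[0,1]$. If $P_+$ is empty, the point mass $\mu_1$ gives a trap of depth more than $1$. If $P_-$ is empty, $\mu_0$ does. Otherwise the two sets share a point $p$, because $[0,1]$ is connected. The Bayes actions for $\mu_p$ form a convex set, so one of them has $c^\top a=0$. This is a trap of depth $1$.
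\end{proof}

\subsection{Averages over rings}

Let $d\ge3$. We use Newton's theorem \citep[Theorem 9.7]{lieb2001}: if $y$ is uniform on the sphere of radius $r$ about the origin of $\R^{d-1}$, then for every $z\in\R^{d-1}$,
$$\E|z-y|^{3-d}=\max\{|z|,r\}^{3-d}\quad(d\ge4),\qquad\E\log|z-y|=\log\max\{|z|,r\}\quad(d=3).$$
On functions of the angle $\theta$ to a fixed point, the Laplacian of $S$ acts by $\mathcal Lg=(\sin\theta)^{2-d}\big((\sin\theta)^{d-2}g'\big)'$. Define
$$G(\theta)=\Big|\int_\theta^{\pi/2}(\sin t)^{2-d}\,dt\Big|.$$
Then $G(\pi-\theta)=G(\theta)$ and $G(\pi/2)=0$. On $(0,\pi/2)$ the function $G$ is decreasing and $\mathcal LG=0$. Because $d\ge3$, it tends to infinity at $0$ and at $\pi$.

\begin{lemma}\label{lem:ring}
Let $d\ge3$ and $c,u\in S$.
\begin{itemize}
\item[(a)] If $\theta\in(0,\pi/6]\cup[5\pi/6,\pi)$, then $\E_{w\sim U_{c,\theta}}G(\angle(u,w))\le G(\theta)$.
\item[(b)] If $\theta\in[\pi/6,5\pi/6]$, then $\E_{w\sim U_{c,\theta}}G(\angle(u,w))\le\pi^{d-2}$.
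\item[(c)] If $w\in S$ and $0<\phi<\angle(c,w)$, then $\E_{b\sim U_{c,\phi}}\Phi(\Delta(b,w))=\Phi\big(\Delta(c,w)\cos^2(\phi/2)\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
Take two points at angles $\theta$ and $\phi$ from $c$, one fixed and the other uniform on its ring. Their inner product is distributed as
\begin{equation}\label{eq:cos}
\cos\theta\cos\phi+\xi\sin\theta\sin\phi,
\end{equation}
where $\xi$ is a coordinate of a uniform unit vector in $\R^{d-1}$. This law is symmetric in $\theta$ and $\phi$.

(a) After changing the signs of $c$ and $u$ if necessary, we may assume $\theta\le\pi/6$ and $\phi:=\angle(c,u)\le\pi/2$. If $\phi\ge2\theta$, then $\angle(u,w)\in[\theta,\pi-\theta]$ and the bound holds pointwise.

If $\phi<\theta$, fix $w_0$ on the ring. By the symmetry of \eqref{eq:cos}, the expectation is the mean of $v\mapsto G(\angle(v,w_0))$ over the geodesic sphere of radius $\phi$ about $c$. This function is harmonic on the enclosed cap, so the mean equals its value $G(\theta)$ at $c$. Fatou's lemma extends the inequality to $\phi=\theta$.

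For $\phi\in[\theta,2\theta]$, the $\phi$-derivative of \eqref{eq:cos} is at most $-\sin(\phi-\theta)\le0$. So for each $\xi$ the angle is nondecreasing in $\phi$, and it stays at most $3\theta\le\pi/2$. The expectation is therefore nonincreasing on this range.

(b) The ring is a Euclidean sphere of radius $\sin\theta\ge1/2$ in a hyperplane. Projecting $\pm u$ onto that hyperplane does not increase its distance to any point of the ring. Newton's theorem thus gives $\E|u\pm w|^{3-d}\le2^{d-3}$ for $d\ge4$, and $\E\log(2/|u\pm w|)\le\log4$ for $d=3$.

For $d\ge4$, the inequality $\sin t\ge2t/\pi$ gives $G(t)\le(\pi/2)^{d-2}t^{3-d}$ on $(0,\pi/2]$. Angles dominate chords, so
$$G(\angle(u,w))\le(\pi/2)^{d-2}\big(|u-w|^{3-d}+|u+w|^{3-d}\big),$$
and the mean is at most $\pi^{d-2}$. For $d=3$ we have $G(t)=|\log\cot(t/2)|$. Hence $G(\angle(u,w))\le\log(2/|u-w|)+\log(2/|u+w|)$, and the mean is at most $2\log4<\pi$.

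(c) Let $\theta=\angle(c,w)$. By \eqref{eq:cos}, $|b-w|^2$ is distributed as
\begin{equation}\label{eq:flat}
\alpha^2+\beta^2-2\alpha\beta\xi,\qquad\alpha=2\sin\tfrac\theta2\cos\tfrac\phi2,\quad\beta=2\cos\tfrac\theta2\sin\tfrac\phi2.
\end{equation}
This is the squared distance in $\R^{d-1}$ from a point of norm $\alpha$ to a uniform point of norm $\beta<\alpha$. The function $r\mapsto\Phi(r^2/2)$ is affine in $r^{3-d}$, or in $\log r$ when $d=3$. By Newton's theorem the expectation is $\Phi(\alpha^2/2)$, and $\alpha^2/2=\Delta(c,w)\cos^2(\phi/2)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:exact}}

\begin{proof}[Proof of (a)]
If $F$ attains its minimum at a point other than $(1,0)$, then a point mass at $w$ has a Bayes action $a\ne w$, and this is a trap. Otherwise $l$ becomes proper after subtracting a constant. So it suffices to treat proper losses.

For $\kappa>0$, let $(s_*,\theta_*)$ minimize $F(s,\theta)+\kappa\sqrt{G(\theta)}$ on $[0,1]\times(0,\pi)$, and let $m_\kappa$ be the minimum. It is attained because $G$ diverges at both ends. As $\kappa\to0$ we have $m_\kappa\to0$. By properness and compactness, we can fix $\kappa$ so small that
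\begin{equation}\label{eq:small}
F(s,\theta)\le m_\kappa\quad\text{implies}\quad s>1/2\text{ and }\theta<\pi/6.
\end{equation}
In particular $0<\theta_*<\pi/6$. Fix $c\in S$ and let $w\sim U_{c,\theta_*}$. For any action $su$, minimality, Jensen's inequality and Lemma \ref{lem:ring}(a) give
$$\E\,l(su,w)\ge F(s_*,\theta_*)+\kappa\Big(\sqrt{G(\theta_*)}-\E\sqrt{G(\angle(u,w))}\Big)\ge F(s_*,\theta_*)=\E\,l(s_*c,w).$$
Since the square root is strictly concave, equality forces $G(\angle(u,w))=G(\theta_*)$ almost surely. That is, $|u^\top w|=\cos\theta_*$ on the ring. The ring is connected and affinely spans a hyperplane orthogonal to $c$, so $u=\pm c$. By \eqref{eq:small}, every Bayes action therefore has the form
\begin{equation}\label{eq:axis}
sc,\quad\text{with }s>1/2\text{ and }F(s,\theta_*)=F(s_*,\theta_*).
\end{equation}
Such actions leave the posterior unchanged. So $\Alg$ incurs regret at least $1-\cos\theta_*$ in every round, and $(s_*c,U_{c,\theta_*})$ is a trap.
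\end{proof}

\begin{proof}[Proof of (b)]
Keep $\kappa$ and $\theta_*$ as above. Suppose that the prior is uniform and that the actions so far are $s_tc$, with the $s_t\ge0$ not all zero. Then the posterior density is
$$p_{V,m}(w)\propto\exp\big(-V(c^\top w-m)^2/2\big),\qquad V=\sigma^{-2}\sum s_t^2,\qquad Vm=\sigma^{-2}\sum s_to_t.$$

\emph{Step 1. If $m\ge1$, every nonzero Bayes action for $p=p_{V,m}$ is a positive multiple of $c$.} Let $s>0$ and $u\ne c$, and let $Q$ be the reflection that exchanges $u$ and $c$. Then
$$\int\big(l(su,w)-l(sc,w)\big)p(w)\,dw=\int_{c^\top w>u^\top w}\big(l(su,w)-l(sc,w)\big)\big(p(w)-p(Qw)\big)\,dw.$$
Both factors on the right are positive, because $F(s,\cdot)$ is strictly increasing and $p$ is strictly increasing in $c^\top w$.

\emph{Step 2. There are $\delta>0$ and $V_0$ such that every Bayes action for $p_{V,m}$ is a positive multiple of $c$ whenever $V\ge V_0$ and $|m-\cos\theta_*|<2\delta$.} If not, there are $V_n\to\infty$ and $m_n\to\cos\theta_*$ such that $p_n=p_{V_n,m_n}$ has a Bayes action $s_nu_n$ of another form. These posteriors converge weakly to $U_{c,\theta_*}$. Along a subsequence, $s_nu_n$ therefore converges to some $sc$ as in \eqref{eq:axis}, with $u_n\ne c$. The pair $(s,\theta_*)$ also minimizes $F+\kappa\sqrt G$. The first- and second-order conditions in $\theta$ give
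$$\mathcal LF(s,\theta_*)\ge-\kappa\,\mathcal L\sqrt G(\theta_*)=\frac{\kappa\,G'(\theta_*)^2}{4\,G(\theta_*)^{3/2}}>0.$$
Choose $r\in(0,\theta_*/2)$ and $\kappa'>0$ such that $\mathcal LF(s',\theta)\ge\kappa'$ for $|s'-s|\le r$ and $|\theta-\theta_*|\le2r$. Let $\chi(w)\in[0,1]$ be a smooth function of $\angle(c,w)$ that equals $1$ within $r/2$ of $\theta_*$ and vanishes farther than $r$ from $\theta_*$.

Split $J_n(u)=\int l(s_nu,w)p_n(w)\,dw$ according to $p_n=\chi p_n+(1-\chi)p_n$. For large $n$, on the cap $\angle(u,c)<r$, the Laplacian of the first part is at least $\kappa'\int\chi p_n$, which tends to $\kappa'$. Integration against $l(s_nu,w)$ commutes with rotations, and hence with the Laplacian. So the Laplacian of the second part is at most the $L^1$ norm of $\mathcal L[(1-\chi)p_n]$ in absolute value. This norm tends to $0$, since $p_n$ and its first two derivatives are exponentially small in $V_n$ on the support of $1-\chi$.

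Thus $\mathcal LJ_n>0$ on the cap for large $n$. As $J_n$ depends only on $\angle(u,c)$, the formula for $\mathcal L$ shows that it is strictly increasing in this angle on the cap. This contradicts the optimality of $u_n\ne c$.

\emph{Step 3. With positive probability $\Alg$ never leaves one axis.} Shrink $\delta$ and enlarge $V_0$ so that $\cos\theta_*+\delta<1$ and $2e^{-2\delta^2V_0}<1$. If $\Alg$ almost surely plays only $0$, its regret is $T$. Otherwise, condition on a history at which it plays its first nonzero action, and let $c$ be the direction of that action. The posterior at that history is still uniform.

As $Vm\to\infty$ with $V\le V_0$, the density $p_{V,m}$ concentrates at $c$. By properness, there is $Y_0\ge V_0$ such that all Bayes actions have norm at least $1/2$ when $V\le V_0$ and $Vm\ge Y_0$. By Step 1, these actions are positive multiples of $c$.

After each nonzero action on the axis, the Gaussian noise places $Vm$ in any prescribed open interval with positive conditional probability. So the following event has positive probability: $Vm\ge Y_0$ for as long as $V<V_0$, and $|m-\cos\theta_*|<\delta$ when $V$ first reaches or exceeds $V_0$. It involves at most $4V_0+2$ rounds. At its end, the posterior gives positive mass to the environments with $|c^\top w-\cos\theta_*|<\delta$. Fix such a $w$.

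From then on, while the actions stay on the axis, $m$ is a convex combination of its value at that time and $c^\top w$, plus $N/V$. Here $N=\sigma^{-1}\sum s_t\zeta_t$, summed over the later rounds and stopped if the actions leave the axis. Its predictable quadratic variation satisfies $\langle N\rangle\le V-V_0$. If $|N|\ge\delta V$ at some time, then one of the martingales $\exp(\pm2\delta N-2\delta^2\langle N\rangle)$ has reached $e^{2\delta^2V_0}$. By the maximal inequality, this has probability at most $2e^{-2\delta^2V_0}<1$. On the complement, Step 2 keeps all later actions on the axis, and each has regret at least $1-\cos\theta_*-\delta>0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:main}(a)}\label{app:lower}

\begin{proof}
For $d=2$, take any prior, play $0$ for $\lfloor\eta T\rfloor$ rounds, and then follow $\Alg$.

Let $d\ge3$ and $\rho\in(0,1/2]$. Let $(s_*,\theta_*)$ minimize $F(s,\theta)+G(\theta)/G(\rho)$ on $[0,1]\times(0,\pi)$. Evaluating at $\theta=\pi/2$ shows that the minimum is at most $1$. Hence $G(\theta_*)\le G(\rho)$, and so $\theta_*\ge\rho$.

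Take the prior $U_{c,\theta_*}$ and the action $a=s_*c$. This action leaves the posterior unchanged, and its regret is $1-s_*\cos\theta_*\ge1-\cos\min\{\theta_*,\pi/2\}$. By minimality, every action $su$ satisfies
\begin{equation}\label{eq:touch}
\E\,l(a,w)-\E\,l(su,w)\le\frac{\E\,G(\angle(u,w))-G(\theta_*)}{G(\rho)}.
\end{equation}

\emph{Case 1: $\theta_*\notin(\pi/6,5\pi/6)$.} By Lemma \ref{lem:ring}(a), $a$ is a Bayes action. Playing it in every round has zero excess loss and regret at least $(1-\cos\rho)T\ge\rho^2T/3$.

\emph{Case 2: $\theta_*\in(\pi/6,5\pi/6)$.} The regret of $a$ is at least $1-\cos(\pi/6)>1/8$. By Lemma \ref{lem:ring}(b), the right side of \eqref{eq:touch} is at most $\pi^{d-2}/G(\rho)$. Let $p=\min\{1,\eta G(\rho)/\pi^{d-2}\}$. Play $a$ for $\lfloor pT\rfloor$ rounds and then follow $\Alg$. The excess loss is at most $\eta T$, and the regret is at least $pT/8-1$.

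It remains to choose $\rho$ so that $\min\{\rho^2/3,\,p/8\}\ge\psi/120$, where $\psi=\psi_d(\eta)\le1$. For $d\ge4$ take $\rho=\eta^{1/(d-1)}/(2\pi)$. Then $\rho^2/3=\psi/(12\pi^2)$, and
$$G(\rho)\ge\int_\rho^{2\rho}t^{2-d}\,dt\ge\tfrac12(2\rho)^{3-d}=\tfrac12\pi^{d-3}\eta^{-(d-3)/(d-1)}.$$
So $p/8\ge\psi/(16\pi)$. For $d=3$ take $\rho=\eta^{1/4}/2$. Then $\rho^2/3=\sqrt\eta/12\ge\psi/24$. Also $G(\rho)=\log\cot(\rho/2)\ge\log(3\eta^{-1/4})\ge\frac14\log(e/\eta)$, so $p/8\ge\psi/(32\pi)$. All four denominators are below $120$.
\end{proof}

To obtain a smooth prior when $d\ge3$, replace the ring by a smooth positive density that depends only on $\theta=\angle(c,w)$ and is concentrated near $\theta_*$. While $a$ is being played, the law of $w$ given $\theta$ and the history is $U_{c,\theta}$. The expected excess loss of each such round is therefore at most $\E\,e(\theta)$, where $e(\theta)=F(s_*,\theta)-\min_b\E_{U_{c,\theta}}l(b,w)$ is continuous. For a sufficiently concentrated density, $\E\,e(\theta)\le e(\theta_*)+\eta$, and the expected regret of $a$ is at least half of its value on the ring. The same strategy then has excess loss at most $2\eta T$ and regret at least $\psi_d(\eta)T/240-1$.

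\subsection{Proof of Proposition \ref{prop:main}(b)}

\begin{proof}
\emph{Step 1. The margin for $d\ge3$.} Let $\varepsilon\in(0,1/16]$, $Z=\Phi(2)-\Phi(\varepsilon)$ and $\tau=1/(8d)$. We show that the loss \eqref{eq:newton} has margin $(1/(16dZ),16\varepsilon,\tau)$. Write $\Phi_\varepsilon(y)=\Phi(\max\{y,\varepsilon\})$. The function $\Phi$ is increasing and concave, with $\Phi\le\log$ everywhere and $\Phi'\ge1$ on $(0,1]$.

Fix $a\in B$ and $x\in(16\varepsilon,2]$, and let $w$ satisfy $x\le\Delta(a,w)\le(1+\tau)x$. We need a distribution $\nu$, not depending on $w$, whose \emph{gain} $\Phi(\Delta(a,w))-\E_{b\sim\nu}\Phi_\varepsilon(\Delta(b,w))$ is at least $x/(16d)$.

Suppose first that $x\ge1/(1+\tau)$, and let $\nu$ be uniform on $S$. The variable $y=b^\top w$ is symmetric, with $\E y^2=1/d$. Moreover,
$$\max\{1-|y|,\varepsilon\}\,(1+|y|)\le\max\{1-y^2,2\varepsilon\}\le e^{-y^2}.$$
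Using $\Phi\le\log$ and pairing $y$ with $-y$, we get $\E\Phi_\varepsilon(1-y)\le-1/(2d)$. On the other hand,
$$\Phi(\Delta(a,w))\ge\Phi\Big(\frac1{1+\tau}\Big)\ge-\tau(1+\tau)^q\ge-2\tau=-\frac1{4d}.$$
The gain is at least $1/(4d)\ge x/(8d)$.

Suppose next that $x<1/(1+\tau)$. Then $w^\top a>0$, so $c=a/|a|$ is defined and $\Delta(c,w)\le\Delta(a,w)<1$. Let $R=\sqrt{2x}$ and $\nu=U_{c,\phi}$, where $2\sin(\phi/2)=R/4$. Thus $|b-c|=R/4$ and $\cos^2(\phi/2)=1-x/32$.
\begin{itemize}
\item If $|c-w|\le R/2$, then $\max\{\Delta(b,w),\varepsilon\}\le9x/16$. The gain is at least $7x/16$.
\item If $|c-w|>R/2$, then $\Delta(b,w)>x/16>\varepsilon$, so the truncation is inactive. Lemma \ref{lem:ring}(c) and concavity give
$$\E\Phi_\varepsilon(\Delta(b,w))\le\Phi\big(\Delta(a,w)(1-x/32)\big)\le\Phi(\Delta(a,w))-\Delta(a,w)^{-q}\,x/32.$$
The gain is at least $x/32$.
\end{itemize}

\emph{Step 2. The choice of $\varepsilon$.} Write $\psi=\psi_d(\eta)$. If $\psi>1/32$, the claim holds for any loss, since $\Reg_T\le2T$. Otherwise Proposition \ref{prop:margin} gives
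$$\Reg_T(f)\le(32dZ\eta+16\varepsilon)T+Cd\sqrt T\big(d\log(2T)+\log(16dZ)\big).$$
For $d=3$ take $\varepsilon=\eta$, so that $Z\eta=\eta\log(2/\eta)\le\psi$. For $d\ge4$ take $\varepsilon=2\psi$. Then $Z\le2\varepsilon^{-q}$ and $\eta=\psi^{q+1}$, so $dZ\eta\le2d\,2^{-q}\psi\le6\psi$. In both cases $\varepsilon\le2\psi$ and $Z\le2/\eta$, which proves the bound.

\emph{Step 3. The case $d=2$.} We show that $l=(\Delta/2)^{1/4}$ has margin $(\lambda,0,\tau)$ for absolute constants $\lambda$ and $\tau$, using the same two jumps.

For $b$ uniform on $S$, the constant $\E\Delta(b,w)^{1/4}$ is below $1$ by the strict Jensen inequality. Choose $\tau\le1$ so that $(1+\tau)^{-1/4}$ exceeds it. This settles the case $x\ge1/(1+\tau)$.

For smaller $x$, take $\nu=U_{c,\phi}$ as in Step 1. If $|c-w|\le R/2$, then $\Delta(b,w)\le9x/16$, and the loss falls by at least a constant times $x^{1/4}$. Otherwise \eqref{eq:flat}, which also holds for $d=2$ with $\xi=\pm1$, shows that $|b-w|$ equals $\alpha\pm\beta$ with equal probabilities. Here $\beta<\alpha\le\sqrt{2\Delta(a,w)}\le2R$. Also $\beta\ge R/6$, because $\angle(c,w)<\pi/2$. We have $l(b,w)=\sqrt{|b-w|/2}$ and $l(a,w)\ge\sqrt{\alpha/2}$, and
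$$\tfrac12\big(\sqrt{\alpha+\beta}+\sqrt{\alpha-\beta}\big)\le\sqrt\alpha-\frac{\beta^2}{8\alpha^{3/2}}.$$
So the loss again falls by at least a constant times $\sqrt R\ge x^{1/4}$. Since $x^{1/4}\ge x$, the margin follows, and Proposition \ref{prop:margin} completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:construct}}

\begin{proof}
Let $\gamma=c_0/d$, where $c_0>0$ is a sufficiently small absolute constant. No constant $C$ or $O(\cdot)$ in Steps 1--3 depends on $c_0$.

\emph{Step 1. The loss.} Let $A_0=0$. Let $A_1,\dots,A_n$ list the $n=d(d-1)$ matrices $e_ie_j^\top-e_je_i^\top$ with $i\ne j$. Put $M=n+1$, $K=M+1$ and $\Lambda=4K^2/\gamma^4$. Let $h$ be the continuous $1$-periodic matrix function that interpolates linearly between the values $h(i/M)=A_i$, $0\le i\le n$. For $s\in[0,1]$ and $x>0$ define
$$A(s,x)=\sum_{j\in\mathbb Z}\big(1-|j-\log_K(\Lambda/x)|\big)_+\;h(K^js).$$
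This matrix is skew-symmetric, has operator norm at most $1$, is continuous in $(s,x)$, and is $2$-Lipschitz in $\log_Kx$. For a skew-symmetric $A$ write
$$\ell_A(a,w)=\Delta\big(e^{-\gamma\sqrt{\Delta(a,w)}\,A}a,\ w\big)+2(1-|a|).$$
Let $\ell(a,w)=\ell_{A(|a|,\Delta(a,w))}(a,w)$ for $a\ne w$, let $\ell(w,w)=0$, and put $l=\ell/4$. This is the loss \eqref{eq:construct}, and it takes values in $[0,1]$.

By \eqref{eq:basic}, $\sqrt{\Delta(\cdot,w)}$ is $1$-Lipschitz on each sphere about the origin. Also $\|e^X-e^Y\|\le\|X-Y\|$ for skew-symmetric $X$ and $Y$. Hence, for all $a\in B$ and all such $X,Y$,
\begin{equation}\label{eq:lip}
\Big|\sqrt{\Delta(e^Xa,w)}-\sqrt{\Delta(e^Ya,w)}\Big|\le\|X-Y\|.
\end{equation}
So the first term of $\ell$ lies between $(1-\gamma)^2\Delta$ and $(1+\gamma)^2\Delta$. With \eqref{eq:basic}, this gives $\Delta/8\le l\le\Delta$. In particular $l$ is also continuous at $a=w$.

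\emph{Step 2. Any $A_i$ can be selected at small cost.} We claim the following. For $x\in(0,2]$, $b\in B$ with $|b|\ge1/2$, and $0\le i\le n$, there is $b^{(i)}\in B$ such that
\begin{equation}\label{eq:select}
\ell(b^{(i)},w)\le\ell_{A_i}(b,w)+4\gamma^4x\quad\text{for all }w\text{ with }\Delta(b,w)\le3x.
\end{equation}
Let $j_0$ be the largest integer with $K^{j_0}\le\Lambda/(4Kx)$. Then $K^{-j_0}<\gamma^4x$, so some $s'\in[|b|-\gamma^4x,|b|]$ satisfies $K^{j_0}s'\equiv i/M\pmod1$. Since $K\equiv1\pmod M$, we have $h(K^js')=A_i$ for all $j\ge j_0$. For $y\le4x$ only such $j$ contribute to $A(s',y)$, so $A(s',y)=A_i$.

Put $b^{(i)}=s'b/|b|$, $y=\Delta(b,w)$ and $y'=\Delta(b^{(i)},w)$. Then $|y-y'|\le\gamma^4x$, so $y'\le4x$ and $\ell(b^{(i)},w)=\ell_{A_i}(b^{(i)},w)$. Replacing $b$ by $b^{(i)}$ at a fixed rotation angle changes $\ell_{A_i}$ by at most $3\gamma^4x$. By \eqref{eq:lip}, changing the angle from $\gamma\sqrt y$ to $\gamma\sqrt{y'}$ at the point $b$ changes it by at most
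$$\gamma\big|\sqrt y-\sqrt{y'}\big|\cdot3\big(\sqrt y+\sqrt{y'}\big)\le3\gamma^5x.$$
This proves \eqref{eq:select}.

\emph{Step 3. The loss $l$ has margin $(\gamma^4,0,\gamma^3)$.} Fix $a$ and $x\in(0,2]$, put $s=|a|$, and let $x\le\Delta(a,w)\le(1+\gamma^3)x$. By \eqref{eq:select}, it suffices to find a random pair $(b,i)$, whose law does not depend on $w$, such that $|b|\ge1/2$, $\Delta(b,w)\le3x$ and
\begin{equation}\label{eq:goal}
\E\,\ell_{A_i}(b,w)\le\ell(a,w)-8\gamma^4x.
\end{equation}
Step 1 gives $\ell(a,w)\ge\ell_0(a,w)-4\gamma x$, where $\ell_0(a,w)=\Delta(a,w)+2(1-s)$.

\emph{Case 1: $1-s\ge x/8$.} Take $i=0$ and a unit vector $b$ with $a=sb$. Then $\ell_0(b,w)=\Delta(b,w)\le\Delta(a,w)+1-s$. This is at most $3x$ and at most $\ell_0(a,w)-x/8$, so \eqref{eq:goal} holds.

\emph{Case 2: $1-s<x/8$ and $x\ge5/4$.} Take $i=0$ and $b=-a$. Then $|b|>3/4$ and $\Delta(b,w)=2-\Delta(a,w)\le\Delta(a,w)-1/2$, so \eqref{eq:goal} holds.

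\emph{Case 3: $1-s<x/8$ and $x<5/4$.} First undo the announced probe. Let $a^\circ=e^{-\gamma\sqrt x\,A(s,x)}a$ and $D=\Delta(a^\circ,w)$. The matrix $\sqrt y\,A(s,y)$ varies by at most $3\gamma^3\sqrt x$ over $y\in[x,(1+\gamma^3)x]$. So \eqref{eq:lip} gives
\begin{equation}\label{eq:undo}
\big|\sqrt D-\sqrt x\big|\le2\gamma\sqrt x,\qquad\ell(a,w)\ge D+2(1-s)-12\gamma^4x.
\end{equation}

Now make a fresh probe. Draw $i$ uniformly from $\{1,\dots,n\}$, and put $t=\gamma\sqrt x$ and $b=e^{tA_i}a^\circ$. Define $g(r)=\Delta(e^{rA_i}a^\circ,w)$ and $v=w^\top A_ia^\circ$. Then $g(0)=D$, $g'(0)=-v$ and $|g''|\le1$. By skew-symmetry and \eqref{eq:basic},
$$|v|=|(w-a^\circ)^\top A_ia^\circ|\le\sqrt{2D}\le2\sqrt x.$$
By \eqref{eq:lip} and \eqref{eq:undo}, $|\sqrt{g(t)}-\sqrt x|\le3\gamma\sqrt x$. In particular $\Delta(b,w)=g(t)\le3x$, and $|b|=s>3/4$. By the definition of $\ell_{A_i}$,
$$\ell_{A_i}(b,w)=g(r)+2(1-s),\qquad r=\gamma\big(\sqrt x-\sqrt{g(t)}\big),\qquad|r|\le3\gamma^2\sqrt x.$$
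We have $g(t)-D=-tv+O(t^2)=O(\gamma x)$. Expanding the square root about $D$ gives
$$r=\gamma\big(\sqrt x-\sqrt D\big)+\frac{\gamma^2\sqrt x}{2\sqrt D}\,v+O(\gamma^3\sqrt x).$$
The first term does not depend on $i$. Also $\E v=0$, because the list $A_1,\dots,A_n$ is closed under negation. Therefore
$$\E\,g(r)\le D-\E[vr]+\tfrac12\E r^2\le D-\frac{\gamma^2}3\E v^2+C\gamma^3\sqrt x\,\E|v|+C\gamma^4x\le D-\frac{\gamma^2}4\E v^2+C\gamma^4x,$$
where the last step uses the AM--GM inequality and enlarges $C$.

By Lagrange's identity,
$$\E v^2=\frac{2}{d(d-1)}\,(s-w^\top a^\circ)(s+w^\top a^\circ).$$
For small $c_0$ we have $0.9x\le D\le1.1x$. Hence $s-w^\top a^\circ=D-(1-s)\ge x/2$ and $s+w^\top a^\circ=s+1-D\ge1/4$. This gives $\E v^2\ge x/(4d^2)$. Combining these bounds with \eqref{eq:undo} and $1/d=\gamma/c_0$,
$$\E\,\ell_{A_i}(b,w)\le\ell(a,w)-\Big(\frac1{16c_0^2}-C-12\Big)\gamma^4x.$$
For small $c_0$ this implies \eqref{eq:goal}.

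\emph{Step 4. The regret bound.} Apply Proposition \ref{prop:margin} with $\lambda=(c_0/d)^4$, $\varepsilon=0$ and $\tau=(c_0/d)^3$. Since $\log(1/\lambda)=O(d)$, the claimed bound follows.
\end{proof}

\end{document}
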